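# Open-Ended Model Fingerprinting: A Zero–One Law for Tracing Coalitions under Unanimous Response

Claude

*Autonomous unpublished manuscript*

## Abstract

A model owner can trace colluding hosts by giving each host a differently fingerprinted copy. Copies are released one at a time and cannot be recalled, and each tolerates only so many fingerprints. We determine how many fingerprints the $n$-th copy needs when neither the number of hosts nor the coalition size is bounded. We assume that fingerprints persist and that a coalition follows its copies whenever they all agree.

For a nondecreasing budget $w_n$, the answer is decided by the series $\sum_n 1/\sqrt{w_n\ln n}$. If it converges, then after raising finitely many budgets, one scheme identifies a member of any finite coalition with any prescribed probability below one. If it diverges, some coalition escapes with probability arbitrarily close to one, while evaluating only seven copies per query.

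Together with Tardos' theorems, our methods also show that the optimal total number of fingerprints for $N$ hosts, at most $K$ colluders and error $\delta$ is
$$\Theta\!\left(\frac{K^2\ln^2(N/(K\delta))}{\ln(N/\delta)}\right)\qquad\text{for all }6\le K\le N,\ 0<\delta\le\tfrac12 .$$
For $K=N$ and constant $\delta$ this is $\Theta(N^2/\ln N)$, shorter than the Tardos code by a factor of order $\ln^2N$.

## 1 Introduction

Model fingerprinting lets an owner recognize a shared model through its API. The owner fine-tunes secret key–response pairs into the model and later checks whether a suspicious service reproduces them. Nasery et al. [1] argue that *Scalability*, the number of pairs a model can absorb without losing utility, governs the security of this process. Their central example is collusion, in which several hosts compare their copies and answer strategically. They prove that $O(2^KK^{K+1}\log(N/\delta))$ fingerprints suffice to identify one of $K$ colluders among $N$ hosts with probability $1-\delta$.

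An attractive feature of their scheme is that each copy can be prepared on request, without reference to earlier copies. However, $N$ and $K$ must be fixed before the first release, and an owner rarely knows either. New fingerprints can be created as the community grows, but they cannot be added to copies already released. An early host with few fingerprints may later collude with arbitrarily many newcomers.

Call the number of fingerprints in a copy its *load*. We ask: *how fast must the load grow for release to continue forever, with every coalition remaining traceable?*

An exact answer requires understanding coalitions that contain a constant fraction of all hosts, at a fixed error probability. Tardos' code [3] has length $O(K^2\log(N/\delta))$, but his matching lower bound does not cover this regime. We show that the code can in fact be beaten there.

**Contributions.** All results concern the threat model of Section 3, with persistent fingerprints and the unanimous-response assumption of [1].

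1. We prove a zero–one law (Proposition 5.1). Up to finitely many terms, nondecreasing loads $w_n$ support open-ended release if and only if $\sum_n1/\sqrt{w_n\ln n}<\infty$. Thus $n^2\ln n\,(\ln\ln n)^{2+\gamma}$ suffices for every $\gamma>0$, and $n^2\ln n\,(\ln\ln n)^2$ does not.
2. We determine the optimal total number of fingerprints up to absolute constants for all $6\le K\le N$ and $\delta\le1/2$ (Proposition 5.2). The order of growth is new when $N/\delta=K^{1+o(1)}$. The improvement comes from deliberately giving related copies to small families of hosts.
3. Our new lower bounds use a majority vote among seven sampled copies (Section 4). Nasery et al. regard large coalitions as uneconomical because inference cost grows with $K$. The inference cost of this attack does not.

## 2 Related Works

**Collusion-secure codes.** The unanimous-response assumption is the marking assumption of Boneh and Shaw [2]. The closest work is that of Tardos [3], who achieves length $O(K^2\log(N/\delta))$. He also proves a lower bound of $\Omega(K^2\log(1/\varepsilon))$ when each innocent host is accused with probability at most $\varepsilon\le K^{-1-\Omega(1)}$. Peikert, shelat and Smith [4] prove a related bound for a restricted class of codes. When $K$ is proportional to $N$ and $\delta$ is constant, $\varepsilon$ is of order $1/K$, outside Tardos' range. Work on capacity [5] sharpens constants in the opposite regime, where $N\to\infty$ before $K$ does. Recent schemes for neural models [6, 7] use Tardos codes.

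We borrow the arcsine biases and correlation scores from [3]. Our ordering of batches is modeled on the staircase code of [2].

**Differential privacy.** Bun, Ullman and Vadhan [8] use the incompatibility of tracing and privacy to prove privacy lower bounds. Our lower bound uses it in the other direction, through a likelihood-ratio moment bound in the spirit of [3]. Steinke and Ullman [9] gain a logarithmic factor in a privacy lower bound by duplicating database rows. This inspired our families. Duplication alone gives no tracing scheme, since identical copies cannot be told apart and the owner does not choose which of them collude. Writing the expected score as an integral of a derivative follows [10].

**Unbounded populations.** Komargodski, Naor and Yogev [11] study secret sharing among an unending sequence of parties, and we use their device of geometrically growing generations. Dynamic Tardos schemes [12] handle unknown coalition sizes by continuing to send marks to existing users, which is impossible here.

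## 3 Our Fingerprinting Approach

**Threat model.** A scheme uses secret randomness to give host $n$ a finite set $S_n$ of fingerprints. The load of that host is $|S_n|$. Bounds on loads and on the total number of fingerprints must hold with probability one. Keys carry no information about the assignment, so we model them as independent uniform labels in $[0,1]$.

A coalition is a finite nonempty set $C$ of hosts, chosen independently of the secret. It sees $(S_i)_{i\in C}$ and chooses, by any randomized strategy, the set $Y$ of fingerprints that its service will reproduce.

**Assumption 3.1 (Unanimous response [1, 2]).** The output satisfies $\bigcap_{i\in C}S_i\subseteq Y\subseteq\bigcup_{i\in C}S_i$.

The tracer sees $Y$ and the secret, which includes all the sets $S_n$, and accuses at most one host. The coalition is *traced* if a member of $C$ is accused.

### 3.1 Fingerprint assignment

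**Why should copies be related?** Suppose hosts are grouped into families of about $\ln N$ members, and each family is derived from two Tardos codewords. There are then only about $N/\ln N$ codewords. Length $(N/\ln N)^2\ln N=N^2/\ln N$ therefore suffices to find families that contain a colluder.

It remains to pass from a family to an individual. If the coalition relies heavily on one family, the private randomness of some member shows through. Otherwise it exposes many families. It cannot see how many innocent members these have, and some will have none. A tracer that favors small exposed families is then likely to pick a colluder.

Fix $\beta\in(0,1/20]$ and divide the hosts into finitely or infinitely many consecutive batches. Batch $g$ has $N_g$ hosts, an integer bound $K_g\le N_g$ on its colluders, and a length parameter $d_g>0$. Omitting the subscript $g$, set
$$\ell=\ln K,\qquad L=\ln\frac{N}{\beta K},\qquad k=\frac{\ell}{1000L},\qquad B=\lceil K/k\rceil .$$

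**Definition 3.2 (Family fingerprinting).** For each batch, do the following, with all random choices independent.

1. Create $\mathrm{Poisson}(d)$ new fingerprints, and discard them all if there are more than $2d$. Give each a bias $p=\cos^2(\pi t/2)$ with $t$ uniform in $(0,1)$, and write $q=1-p$. Hosts in later batches receive all these fingerprints. Hosts in earlier batches receive none.
2. Create $2B$ *families*, arranged in $B$ pairs. The families in a pair have *shares* $\omega$ and $1-\omega$, with $\omega$ uniform in $[0,1]$. Each family has two *parents*, and each parent has a $\mathrm{Bernoulli}(p)$ bit for each new fingerprint.
3. Assign each host $i$ to a uniformly random pair, and then to one of its families according to the shares. For each new fingerprint, copy the bit $x_i$ from one of that family's parents, chosen by a fresh fair coin. The host receives the fingerprint if $x_i=1$.

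Given the outcome of steps 1 and 2, the copies are drawn independently, so they can be released one at a time. Copies of a batch that are not yet released count as innocent hosts.

### 3.2 Fingerprint tracing

Call a fingerprint *central* if $pq\ge d^{-2/3}$. Consider a family $\tau$, a fingerprint of its batch on which its parents have bits $b,b'$, and a nonempty set $A$ of its members. Define
$$\sigma_\tau=\frac{b+b'-2p}{\sqrt{pq}},\qquad \xi_A=\mathbf 1[b\ne b']\;\frac{p-(-1)^{|A|}q}{\sqrt{pq}}\;\prod_{i\in A}(2x_i-1).$$
Let $y_j=\mathbf 1[j\in Y]$. Summing over the central fingerprints of the batch, put
$$Z_\tau=\frac1{\sqrt d}\sum_jy_j\sigma_\tau(j),\qquad T_A=\frac1{\sqrt d}\sum_jy_j\xi_A(j),\qquad z_\tau=\max\Big\{\frac{Z_\tau}{10\sqrt\ell}-1,\ 0\Big\}.$$
Call the batch *active* if $\sum_\tau z_\tau\ge2B$.

**Definition 3.3 (Two-stage tracing).**

1. If some nonempty subset $A$ of a family has $|A|\le\ell$ and $|T_A|>10\sqrt{|A|\ell}$, accuse a member of such a set.
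2. Otherwise take the first active batch, giving up if there is none. Give each member of family $\tau$ the weight $z_\tau\beta^{|\tau|}$, where $|\tau|$ is the number of hosts in $\tau$. Accuse a host of this batch with probability proportional to its weight.

Since $Y$ is finite, only finitely many batches have nonzero scores.

**Proposition 3.4.** *Suppose that $k_g\ge1$ for every $g$ and that*
$$\sum_gB_g\sqrt{\ell_g/d_g}\le\frac1{300}.\tag{1}$$
*Under Assumption 3.1, each finite coalition with at most $K_g$ members in every batch $g$ is traced except with probability at most $6\beta+c_0\sum_gK_g^{-1/4}$, where $c_0$ is an absolute constant. A host in batch $g$ has load at most $2\sum_{h\le g}d_h$.*

All proofs are in Appendix A.

## 4 A Collusion Attack with Constant Inference Cost

**Definition 4.1 (Sampled majority voting).** The coalition fixes a probability distribution on its members. For each distinct query, it draws seven copies independently from this distribution and returns their majority answer. A repeated query receives the same answer.

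This strategy satisfies Assumption 3.1 and does not need to recognize fingerprint keys. The next proposition shows how often a copy can be sampled before its holder becomes identifiable.

**Proposition 4.2.** *There are absolute constants $c_1,c_2>0$ with the following property. Fix any scheme and finitely many disjoint groups $\Gamma_j$, each of $s\ge2$ hosts, with loads at most $\bar w_j$ in $\Gamma_j$. Suppose that $v_j\ge0$, $\sum_jv_j=1$, and the numbers $\varepsilon,\ell_j$ satisfy*
$$\tfrac12\le\varepsilon\le4\ell_j,\qquad v_j^2\,\bar w_j\le c_1\varepsilon^2/\ell_j .$$
*Choose one colluder uniformly and independently from each group. Run sampled majority voting with weight $v_j$ on the colluder from $\Gamma_j$. Then*
$$\mathbb P(\text{traced})\le\frac{e^\varepsilon}{s-1}\,\mathbb P(\text{an innocent host is accused})+\sum_j\big(e^{-2\ell_j}+c_2\ell_j^3v_j^2\big).$$

Informally, host $n$ can safely supply a fraction of order $1/\sqrt{w_n\ln n}$ of the votes. A coalition can escape once these fractions add up to one.

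## 5 Tight Bounds on Scalability

### 5.1 Open-ended release: How fast must the load grow?

**Proposition 5.1 (Zero–one law).** *Let $(w_n)_{n\ge1}$ be positive and nondecreasing, and let Assumption 3.1 hold.*

*(a) Suppose $\sum_{n\ge2}1/\sqrt{w_n\ln n}<\infty$. For every $\delta\in(0,1/2]$ there are an integer $n_0$ and a scheme with $|S_n|\le w_{\max(n,n_0)}$ for all $n$ that traces each finite coalition with probability at least $1-\delta$.*

*(b) Suppose the series diverges. For every scheme with $|S_n|\le w_n$ for all large $n$, and every $\gamma>0$, some finite coalition using sampled majority voting is traced with probability at most $\gamma$.*

### 5.2 Known population: How many fingerprints are needed?

Let $M^*(N,K,\delta)$ be the least total number of fingerprints in a scheme for $N$ hosts that traces each coalition of size at most $K$ with probability at least $1-\delta$.

**Proposition 5.2.** *Under Assumption 3.1, uniformly over $6\le K\le N$ and $0<\delta\le1/2$,*
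$$M^*(N,K,\delta)=\Theta\!\left(\frac{K^2\ln^2(N/(K\delta))}{\ln(N/\delta)}\right).$$
*If also $N/\delta\le K^3$, the least possible maximum load has the same order, even when the total number of fingerprints is unrestricted.*

At constant error and with unrestricted coalitions, a known population of $n$ hosts thus needs load $\Theta(n^2/\ln n)$. Comparing with Proposition 5.1, open-ended release costs a further factor of $(\ln n)^{2+o(1)}$.

## 6 Conclusion

Under unanimous response, a single series decides whether a nondecreasing fingerprint budget supports open-ended release. The same scheme and attack close the gap left by Tardos' bounds for large coalitions at moderate error.

The improvement is asymptotic. We have not optimized constants or tracing time, and the condition $k\ge1$ holds only for populations far beyond practical sizes. We also assume that fingerprints are never forgotten. Whether related copies help at realistic scales remains open.

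## A Proofs

All implied constants are absolute. We use one standard fact about multinomial counts [13]: two functions of distinct counts, both nondecreasing or both nonincreasing, have nonpositive covariance.

### A.1 Proof of Proposition 3.4

**Lemma A.1.** *Let $(O_j,\zeta_j)$ be at most $2d$ independent pairs with $\mathbb E[\zeta_j\mid O_j]=0$, $\mathbb E\zeta_j^2\le2$ and $|\zeta_j|\le2d^{1/3}$. Let the binary vector $y$ be conditionally independent of $(\zeta_j)_j$ given $(O_j)_j$. For $0<r\le d^{1/3}/4$,*
$$\mathbb P\Big(\Big|\sum_jy_j\zeta_j\Big|>5\sqrt{rd}\Big)\le2e^{-r}.$$

*Proof.* Let $\theta=\pm\sqrt{r/d}$, so that $|\theta\zeta_j|\le1$. Since $e^x\le1+x+x^2$ for $|x|\le1$,
$$\mathbb E\big[e^{\theta\sum_j y_j\zeta_j}\mid O,y\big]\le\prod_j\big(1+\theta^2\,\mathbb E[\zeta_j^2\mid O_j]\big).$$
The right side has expectation at most $(1+2r/d)^{2d}\le e^{4r}$. Apply Markov's inequality for each sign of $\theta$. ∎

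The load bound in Proposition 3.4 is immediate from Definition 3.2. For the error bound, note that $k\ge1$ and $L\ge\ln20$ force $\ell>2000$. Together with (1), this gives in every batch
$$N\le K^2,\qquad e^k\le K^{0.001},\qquad K/\ell\le B\le K,\qquad d\ge B^2,\qquad 16\ell^2\le d^{1/3}.$$

Call an event *rare* if its probability is $O(\sum_gK_g^{-1/4})$. A batch discards its fingerprints with probability at most $1/d$, by Chebyshev's inequality, so discarding is rare. We therefore analyze the scheme without it.

Fix the coalition and its strategy. Let $m_\tau$ and $u_\tau$ be the numbers of colluders and innocent hosts in family $\tau$. Call $\tau$ *guilty* if $m_\tau\ge1$.

**Step 1: Some batch is active.** Number the batches from $1$, and let $\bar g$ be the last one that meets the coalition. Condition on the assignment of hosts to families. Place a fingerprint of batch $g$ with parameter $t$ at position $a=g-1+t$. The positions in $[0,\bar g]$ form a Poisson process with intensity $\mu(a)=d_g$ on $(g-1,g)$.

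Give each parent bit $1$ on fingerprints of earlier batches and bit $0$ on those of later batches. The *pattern* $\mathbf b$ of a fingerprint is the vector of bits of all parents of guilty families. Its probability $P_a(\mathbf b)$ at position $a$ is continuous and piecewise smooth in $a$. The law $P_0$ is concentrated on $\mathbf 1$, and $P_{\bar g}$ is concentrated on $\mathbf 0$.

Since $dp/dt=-\pi\sqrt{pq}$, for $a\in(g-1,g)$ and $P_a(\mathbf b)>0$ we have
$$H(a,\mathbf b):=-\frac{\partial_a\ln P_a(\mathbf b)}{\mu(a)}=\frac{\pi}{d_g}\sum_{\tau\text{ guilty in batch }g}\sigma_\tau .$$
For $\mathbf b\ne\mathbf 0$, it follows that
$$\int_0^{\bar g}H(a,\mathbf b)P_a(\mathbf b)\mu(a)\,da=P_0(\mathbf b)-P_{\bar g}(\mathbf b)=\mathbf 1[\mathbf b=\mathbf 1].\tag{2}$$

The number $n_{\mathbf b}$ of fingerprints with pattern $\mathbf b$ is Poisson with mean $\nu_{\mathbf b}=\int_0^{\bar g} P_a(\mathbf b)\mu(a)\,da$. Given the keys and their patterns, the positions are independent, with densities $P_a(\mathbf b)\mu(a)/\nu_{\mathbf b}$. They are also conditionally independent of $y$, because the coalition's view is generated from the keys, the patterns and fresh coins.

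Let $U=\sum_jy_jH(a_j,\mathbf b_j)$. Assumption 3.1 forces $y_j=0$ on pattern $\mathbf 0$ and $y_j=1$ on pattern $\mathbf 1$. By (2), the conditional mean of $U$ given the keys, the patterns and $y$ is $n_{\mathbf 1}/\nu_{\mathbf 1}$. Hence $\mathbb EU=1$, and the law of total variance gives
$$\operatorname{Var}U\le\frac1{\nu_{\mathbf 1}}+\sum_{\mathbf b\ne\mathbf 0}\nu_{\mathbf b}\operatorname{Var}(H\mid\mathbf b)=\sum_{\mathbf b\ne\mathbf 0}\nu_{\mathbf b}\,\mathbb E[H^2\mid\mathbf b]\le\sum_g\frac{4\pi^2B_g}{d_g}.$$
The last step uses that, at a fixed position, the $\sigma_\tau$ are independent with mean $0$ and variance $2$.

Next we remove the noncentral fingerprints. Since $\sqrt{pq}=\frac12\sin\pi t\ge\min(t,1-t)$, they occupy a set of $t$ of measure at most $2d^{-1/3}$. On this set $\mathbb E|\sigma_\tau|\le4\sqrt{pq}\le4d^{-1/3}$. Their expected absolute contribution to $U$ is therefore at most
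$$\sum_g16\pi B_gd_g^{-2/3}\le16\pi\sum_gB_g^{-1/3}.$$
By the inequalities of Chebyshev and Markov, outside a rare event,
$$\sum_g\frac{\pi}{\sqrt{d_g}}\sum_{\tau\text{ guilty in batch }g}Z_\tau\ge\frac12 .\tag{3}$$
We always have $Z_\tau\le10\sqrt\ell\,(1+z_\tau)$. If no batch were active, (1) would bound the left side of (3) by $40\pi/300<1/2$. So some batch is active.

**Step 2: The first stage accuses only colluders.** In this step and the next, we apply Lemma A.1 conditionally on the keys, the positions and the assignment of hosts to families, with at most $2d$ fingerprints in the batch.

Suppose that a tested set $A$ contains an innocent host $i$. Let $O_j$ consist of the bits of the family's parents and of all its members except $i$, and let $\zeta_j=\xi_A(j)$. When the parents disagree, $x_i$ is a fair coin that the coalition never sees. Also $|\xi_A|\le d^{1/3}$ and $\mathbb E\xi_A^2\le2$.

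Lemma A.1 with $r=4|A|\ell$ shows that $A$ triggers the first stage with probability at most $2K^{-4|A|}$. There are at most $K^{2h}$ sets of size $h$, so the total for the batch is at most $4K^{-2}$. A false accusation in the first stage is therefore rare.

**Step 3: If the first stage is silent, no family has a very large score.** Let $n_1,\dots,n_B$ count the colluders in the pairs of a batch. These counts are multinomial with means at most $k$, so $\mathbb Ec^{n_i}\le e^{(c-1)k}$ for $c\ge1$. Thus $\sum_i16^{n_i}$ has mean at most $Be^{15k}$ and variance at most $Be^{255k}$. Except with probability $e^{255k}/B=O(K^{-1/4})$,
$$\sum_\tau16^{m_\tau}\le2\sum_i16^{n_i}\le4Be^{15k}.\tag{4}$$
In particular, (4) implies $m_\tau\le\ell$ for every $\tau$.

Fix a family $\tau$. Let $D$ be its set of $m=m_\tau$ colluders, and let $X\in\{0,1\}^m$ be their bits on one central fingerprint. Considering the three possible values of $b+b'$ gives
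$$\mathbb E\big[\sigma_\tau\mathbf 1[X=x]\big]=2\sqrt{pq}\,\Big(p\,\mathbf 1[x=\mathbf 1]-q\,\mathbf 1[x=\mathbf 0]-(p-q)2^{-m}\Big).$$
Write $\chi_A(x)=\prod_{i\in A}(2x_i-1)$. The parents disagree with probability $2pq$, and in that case $X$ is uniform. Hence
$$\mathbb E\Big[\sum_{\emptyset\ne A\subseteq D}\xi_A\,\mathbf 1[X=x]\Big]=2\sqrt{pq}\;2^{-m}\sum_{\emptyset\ne A\subseteq D}\big(p-(-1)^{|A|}q\big)\chi_A(x).$$
These two expressions are equal, because
$$\sum_{A\subseteq D}\chi_A(x)=2^m\mathbf 1[x=\mathbf 1],\qquad\sum_{A\subseteq D}(-1)^{|A|}\chi_A(x)=2^m\mathbf 1[x=\mathbf 0].$$
For $m=0$, both expectations are zero.

Therefore $\zeta=2^{-m}\big(\sigma_\tau-\sum_{\emptyset\ne A\subseteq D}\xi_A\big)$ has conditional mean zero given $O=X$. It is an average of $2^m$ terms, each bounded by $2d^{1/3}$ and with second moment at most $2$. The coalition learns about this family's parents only through $X$, so Lemma A.1 applies with $r=4\ell$. By a union bound, outside a rare event every family satisfies
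$$\Big|Z_\tau-\sum_{\emptyset\ne A\subseteq D}T_A\Big|\le10\cdot2^m\sqrt\ell .$$
Under (4), all these sets $A$ are tested. If the first stage is silent, then $|Z_\tau|\le10\sqrt\ell\,2^m(1+\sqrt m)\le10\sqrt\ell\,4^m$. Hence
$$z_\tau\le4^{m_\tau}-1\quad\text{for every family }\tau.\tag{5}$$

**Step 4: The second stage usually accuses a colluder.** Let $\mathcal F$ be generated by the keys, the positions, the parents' bits, the colluders' families and copies, and $Y$. Let $\mathcal E$ be the event that some batch is active and that (4) and (5) hold in all batches. The scores $z_\tau$, the event $\mathcal E$ and the first active batch are all $\mathcal F$-measurable.

By Steps 1–3, outside a rare event, either the first stage accuses a colluder, or it is silent and $\mathcal E$ holds. For the analysis, run the second stage regardless of the first. It suffices to bound its error given $\mathcal F$, on $\mathcal E$. All probabilities below are conditional on $\mathcal F$ and refer to the first active batch.

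The shares affect $\mathcal F$ only through the colluders' families. They therefore remain independent across pairs. If a family has $m$ colluders and its partner has $m'$, its share has density proportional to $\omega^m(1-\omega)^{m'}$. Given the shares, the $N'\le N$ innocent hosts choose families independently, and each chooses this family with probability $\omega/B$.

The total weights of the colluders and of the innocent hosts are
$$G=\sum_\tau z_\tau m_\tau\beta^{m_\tau+u_\tau},\qquad I=\sum_\tau z_\tau u_\tau\beta^{m_\tau+u_\tau}.$$

*The innocent weight is small.* For one family, the law of $u_\tau$ is
$$\rho(u)\ \propto\ \binom{N'}uB^{-u}\int_0^1\omega^{m+u}(1-\omega)^{m'}\psi_u(\omega)\,d\omega,\qquad\psi_u(\omega)=(1-\omega/B)^{N'-u}.$$
With the same normalization,
$$(u+1)\rho(u+1)\ \propto\ \binom{N'}uB^{-u}\int_0^1\omega^{m+u+1}(1-\omega)^{m'}\big(-\psi_u'(\omega)\big)\,d\omega .$$
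Integrate by parts. The boundary term and the derivative of $(1-\omega)^{m'}$ are nonpositive, so
$$(u+1)\rho(u+1)\le(m+u+1)\rho(u).$$
Multiplying by $\beta^{u+1}$, summing over $u$ and rearranging gives, for $m\ge1$,
$$\mathbb E[u_\tau\beta^{u_\tau}]\le\frac{\beta(m+1)}{1-\beta}\,\mathbb E\beta^{u_\tau}\le3\beta m\,\mathbb E\beta^{u_\tau}.$$
Families with $m=0$ have $z_\tau=0$ by (5). Thus $\mathbb EI\le3\beta\,\mathbb EG$.

*The guilty weight has a large mean.* By (4) and (5),
$$\sum_{\tau:\,m_\tau>12k}z_\tau\le4^{-12k}\cdot4Be^{15k}\le B .$$
The batch is active, so the scores $z_\tau$ of families with $1\le m_\tau\le12k$ sum to at least $B$.

Put $f=K/N$. Since $(1-\omega)^{m'}$ is nonincreasing, $\mathbb P(\omega\le f)\ge f^{m+1}$. Given any $\omega\le f$, the family has no innocent member with probability at least $(1-f/B)^N\ge e^{-2k}$. Using $\beta f=e^{-L}$ and $k,L\ge1$, we obtain
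$$\mathbb EG\ge B\,(\beta f)^{12k}f\,e^{-2k}\ge Be^{-15kL}=BK^{-0.015}.$$

*The guilty weight is concentrated.* The term of $G$ indexed by $\tau$ lies in $[0,z_\tau]$ and is nonincreasing in $u_\tau$. Given the shares, the counts $u_\tau$ are multinomial, so the variance of $G$ is at most $\sum_\tau z_\tau^2$. The mean of $G$ given the shares is a sum of independent terms, one per pair, and has variance at most $2\sum_\tau z_\tau^2$. By (4) and (5), $\operatorname{Var}G\le12BK^{0.015}$. Chebyshev's inequality gives
$$\mathbb P(G<\mathbb EG/2)\le48K^{0.045}/B=O(K^{-1/4}).$$

When $G>0$, the second stage errs with probability $I/(G+I)$. Its overall error is therefore at most
$$\mathbb P(G<\mathbb EG/2)+\frac{2\,\mathbb EI}{\mathbb EG}\le O(K^{-1/4})+6\beta .$$
Adding the rare events proves the proposition. ∎

### A.2 Proof of Proposition 4.2

Let $\phi(a)=\mathbb P(\mathrm{Binomial}(7,a)\ge4)$. Then
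$$\phi(1-a)=1-\phi(a),\qquad a^4\le\phi(a)\le35a^4,\qquad\phi'(a)=140a^3(1-a)^3 .$$

**Lemma A.2.** *There are absolute constants $c_1,c_2>0$ with the following property. Let $a,a'$ be finite vectors with entries in $[0,1]$ that differ in at most $2w$ coordinates, each by at most $v$. Let $P=\bigotimes_j\mathrm{Bernoulli}(\phi(a'_j))$ and $Q=\bigotimes_j\mathrm{Bernoulli}(\phi(a_j))$. If $\frac12\le\varepsilon\le4\ell$ and $v^2w\le c_1\varepsilon^2/\ell$, then every event $E$, possibly involving independent randomness, satisfies*
$$P(E)\le e^\varepsilon Q(E)+e^{-2\ell}+c_2\ell^3v^2 .$$

*Proof.* Condition on the independent randomness and on the coordinates where $a_j=a'_j$. At most $2w$ coordinates remain. By flipping bits, assume $a_j\le1/2$ for each of them.

Put $\lambda=4\ell/\varepsilon\ge1$ and $\kappa=2240\lambda v$. If $\kappa>1/2$, then $\ell^3v^2$ is bounded below by an absolute constant, and the claim is trivial for large $c_2$. So assume $\kappa\le1/2$.

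Call $j$ *extreme* if $a_j<\kappa$. Let $R$ be the event that all extreme coordinates equal $0$. Taking $c_1\le1$,
$$P(R^c)\le70w(2\kappa)^4=O(w\lambda^4v^4)=O(\ell^3v^2).$$
We have $\mathbb E_P[(P/Q)^\lambda\mathbf 1_R]=\prod_jF_j$, where
$$F_j=\sum_yQ_j(y)\big(P_j(y)/Q_j(y)\big)^{\lambda+1},$$
and the sum includes only $y=0$ if $j$ is extreme. Write $\Delta=\phi(a'_j)-\phi(a_j)$.

- If $j$ is extreme, then $|\Delta|\le140(2\kappa)^3v$ and $Q_j(0)\ge1/2$. Thus $F_j\le e^{4\lambda|\Delta|}=e^{O(\lambda^2v^2)}$.
- Otherwise $|\Delta|\le1120a_j^3v$, and $Q_j(y)\ge a_j^4$ for both $y$. Thus $(\lambda+1)|\Delta|/Q_j(y)\le1$. Use $(1+x)^{\lambda+1}\le1+(\lambda+1)x+(\lambda+1)^2x^2$, valid when $(\lambda+1)|x|\le1$. The linear terms cancel, leaving $F_j\le1+8\lambda^2\Delta^2/a_j^4\le e^{O(\lambda^2v^2)}$.

For small enough $c_1$, this gives $\prod_jF_j\le e^{O(\lambda^2v^2w)}\le e^{2\ell}$. By Markov's inequality,
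$$P\big(R\cap\{P/Q>e^\varepsilon\}\big)\le e^{2\ell-\lambda\varepsilon}=e^{-2\ell}.$$
On the rest of $R$ we have $P\le e^\varepsilon Q$ pointwise. ∎

Now fix the secret and the colluders outside $\Gamma_j$. Each fingerprint enters $Y$ independently with probability $\phi(a)$, where $a$ is the total weight of the colluders who hold it. Replacing the colluder of $\Gamma_j$ by another member changes at most $2\bar w_j$ of these totals, each by $v_j$.

Let $\mathbb P_i$ denote probability given that $i$ is the colluder of $\Gamma_j$, and let $\eta_j=e^{-2\ell_j}+c_2\ell_j^3v_j^2$. Apply Lemma A.2 and average over what we fixed. For distinct $i,i'\in\Gamma_j$,
$$\mathbb P_i(i\text{ is accused})\le e^\varepsilon\,\mathbb P_{i'}(i\text{ is accused})+\eta_j .$$
Averaging over the $s(s-1)$ ordered pairs gives
$$\mathbb P(\text{the colluder of }\Gamma_j\text{ is accused})\le\frac{e^\varepsilon}{s-1}\,\mathbb P(\text{an innocent member of }\Gamma_j\text{ is accused})+\eta_j .$$
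At most one host is accused, so summing over $j$ proves the proposition. ∎

### A.3 Proof of Proposition 5.1

**(a)** Put $W_g=w_{2^{g-1}}$ and $\alpha_g=2^g/\sqrt{gW_g}$. Cauchy condensation gives $\sum_g\alpha_g<\infty$.

Index the batches by $g\ge g_0$. The first is $\{1,\dots,2^{g_0}\}$, and batch $g>g_0$ is $\{2^{g-1}+1,\dots,2^g\}$. Take $K_g=N_g$, $\beta=\delta/12$, and
$$d_g=\tfrac14\inf_{h\ge g}2^{g-h}W_h .$$
Since $h/g\le1+h-g$,
$$\frac{2^g}{\sqrt{g\,d_g}}=2\sup_{h\ge g}2^{-(h-g)/2}\sqrt{h/g}\;\alpha_h\le2\sum_{h\ge g}2^{-(h-g)/2}\sqrt{1+h-g}\;\alpha_h .$$
In particular $d_g>0$. Every batch has $L=\ln(12/\delta)$ and $B_g\sqrt{\ell_g}=O(L2^g/\sqrt g)$. The left side of (1) is therefore $O\big(L\sum_{h\ge g_0}\alpha_h\big)$.

For large $g_0$, condition (1) holds, every $k_g\ge1$, and $c_0\sum_gK_g^{-1/4}\le\delta/2$. Proposition 3.4 then gives error at most $\delta$ for every finite coalition. The load in batch $g$ is at most
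$$2\sum_{h\le g}d_h\le\tfrac12\sum_{h\le g}2^{h-g}W_g\le W_g .$$
With $n_0=2^{g_0}$, this is at most $w_{\max(n,n_0)}$ for every host $n$ of the batch.

**(b)** Choose $s\ge2$ with $e/(s-1)\le\gamma/2$. For large $j$, let $\Gamma_j=\{(j-1)s+1,\dots,js\}$, $\bar w_j=w_{js}$ and $\ell_j=\ln j$. Take $\varepsilon=1$.

The sequence $r_j=\sqrt{c_1/(w_{js}\ln j)}$ is nonincreasing. Its sum diverges, because $r_j\ge\sqrt{c_1/(w_n\ln n)}$ for $js\le n<(j+1)s$. By condensation, $\sum_h\min(1,2^hr_{2^h})$ diverges, and hence so does $\sum_j\min(1/j,r_j)$.

Choose $j_0\ge2$ large enough that the load bounds hold from $\Gamma_{j_0}$ onward and
$$\sum_{j\ge j_0}\frac{1+c_2\ln^3j}{j^2}\le\frac\gamma2 .$$
By divergence, there are finitely many weights $v_j\le\min(1/j,r_j)$, with $j\ge j_0$, that sum to $1$. Proposition 4.2 shows that the resulting random coalition is traced with probability at most $\gamma$. The coalition is independent of the secret, so the same bound holds for some fixed coalition. ∎

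### A.4 Proof of Proposition 5.2

We use two results of Tardos [3] on randomized codes under the marking assumption.

- **(T1)** For $K\ge4$, there is a binary code of length $O(K^2\ln(N/\delta))$ with the following property. Against each coalition of size at most $K$, it accuses a nonempty set of colluders, and nobody else, with probability at least $1-\delta$.
- **(T2)** Let $3\le r\le N$ and $0<\eta<1/(100r^2)$. Suppose that against each coalition of size $r-1$, any given outsider is accused with probability at most $\eta$. Suppose also that against each coalition of size $r$, some member is accused with probability more than $1/100$. Then the length is $\Omega(r^2\ln(1/\eta))$.

Columns of a code correspond to fingerprints. Conversely, a scheme with at most $M$ fingerprints gives a code of length $M$: pad with zero columns, order the columns at random, and read any unreadable output symbol as $0$. A coalition in our model can simulate this view, so the guarantees carry over.

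Write $\Lambda=\ln(N/(K\delta))\ge\ln2$ and $\ell=\ln K$. The claimed order is $\Phi=K^2\Lambda^2/(\Lambda+\ell)$.

**Upper bound.** Take $\beta=\delta/12$, so that $L=\Lambda+\ln12=\Theta(\Lambda)$. Suppose first that $\ell\ge1000L$ and that $K$ exceeds a large absolute constant. Use a single batch with $d=300^2B^2\ell$. Here $\delta\ge K^{-0.001}$, so Proposition 3.4 gives error at most $\delta/2+c_0K^{-1/4}\le\delta$. The number of fingerprints is at most $2d=O(K^2L^2/\ell)=O(\Phi)$.

In all other cases $\ell=O(\Lambda)$. Then $\Phi=\Theta(K^2\ln(N/\delta))$, and (T1) applies. Any bound on the total also bounds the load.

**Lower bound when $N/\delta\le K^3$.** Let a scheme have error at most $\delta$ and all loads at most $w$. If $K$ is bounded, then $\Phi=O(1)$, and tracing single hosts requires $w\ge1$.

For large $K$, take $J=\lfloor K/10\rfloor$ groups of size $s=\lfloor N/J\rfloor$, so that $s-1\ge8N/K$. Put $v_j=1/J$, $\ell_j=\ell$ and $\varepsilon=\Lambda\le2\ell$. If $w\le c_1J^2\Lambda^2/\ell$, Proposition 4.2 gives
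$$\frac12\le\mathbb P(\text{traced})\le\frac{e^\Lambda\delta}{s-1}+\frac J{K^2}+\frac{c_2\ell^3}J\le\frac18+o(1)$$
as $K\to\infty$, a contradiction. Hence $w=\Omega(\Phi)$, whatever the total number of fingerprints. In particular $M^*=\Omega(\Phi)$.

**Lower bound when $N/\delta>K^3$.** If $N/\delta<200K^2$, then $K<200$ and $\Phi=O(1)$, so $M^*\ge1$ suffices.

Otherwise, secretly permute the hosts at random, which preserves the error guarantee, and let $r=\lfloor K/2\rfloor\ge3$. Against a coalition of size $r-1$, all outsiders are now equally likely to be accused. Each is therefore accused with probability at most $\eta=2\delta/N<1/(100r^2)$. Coalitions of size $r$ are traced with probability at least $1/2$. By (T2),
$$M^*=\Omega\big(K^2\ln(N/\delta)\big)=\Omega(\Phi).\qquad∎$$
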